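# The fixed-error fingerprinting capacity of parallel content channels: order of magnitude and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition of $k$ pirates rebroadcasts $L$ TV channels, and each pirate can tune in to at most $t\le L$ channels per segment. Put $\ell=\lceil L/t\rceil\le k$, and let $s=k-\ell$ be the number of spare pirates. In the Restricted Digit Model, for a fixed alphabet size $q$ and a fixed error probability, we prove that the fingerprinting capacity is, up to constant factors,

$$\frac{L}{k(s+1)}\left[1+\Big(\frac{\ell}{k}-\frac1{q+1}\Big)_+\ln(s+2)\right].$$

This holds for all $k$, $L$ and $t$, with no restriction on the codes or the attacks, and for both static and dynamic tracing. In particular, the capacity gains a factor $\ln k$ when the load $\ell/k$ crosses $1/(q+1)$. For the binary alphabet, one tuner per pirate and $1\ll s\ll k$, we also find the constant: the fixed-error capacity is asymptotically $2\ln s/(3es)$ nats per segment. The value $L^2/(2k^2)$ conjectured by Joudeh and Škorić is too large for every sufficiently large fixed $L$.

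## 1 Introduction

### 1.1 Collusion on parallel channels

A content distributor can trace leaks by giving each subscriber a differently watermarked copy. Subscribers who collude can compare their copies and assemble a new one, and a fingerprinting code has to expose at least one of them [3]. The capacity is the largest rate $(\ln m)/n$ at which $m$ users can be protected with $n$ content segments [1].

For one channel, Tardos [13] constructed bias-based codes of rate $\Omega(1/k^2)$ and showed that a quadratic dependence of the length on $k$ is necessary. Huang and Moulin [10] and Boesten and Škorić [2] found the asymptotic value of the associated mutual information game under regularity assumptions. Fiat and Tassa [7] introduced dynamic tracing, in which the tracer reacts to the pirate broadcast.

Joudeh and Škorić [11] pointed out that a pirate service offers many channels, while each subscription receives only a few at a time. For binary bias-based codes and one tuner per pirate, they solved a mutual information game asymptotically. They conjectured that its value, $L^2/(2k^2)$ nats, is the capacity. They also asked about larger alphabets, more tuners, dynamic tracing and decoders.

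The underlying question is how much a shortage of tuners helps the tracer. A tracer who ignores the shortage can spread a Tardos code over the channels and obtain a rate of order $L/k^2$. We know of no earlier code that improves on this order, and of no earlier converse that takes the tuners into account.

### 1.2 Contributions and outline

We work with the operational capacity at a fixed error probability $\varepsilon\in(0,1)$.

- For fixed $q$ and $\varepsilon$ we determine the capacity up to constant factors, uniformly in $k,L,t$ (Theorem 1). Static codes attain the lower bound, and their probability of accusing an innocent user tends to zero. The upper bound is a strong converse, and it covers dynamic schemes.
- For $q=2$, $t=1$ and $1\ll k-L\ll k$ we determine the leading constant (Theorem 2).

In the setting of [11], where $q=2$ and $t=1$, the results read as follows.

| Number of channels | Capacity at fixed error |
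|---|---|
| $L\le k/3$ | $\Theta(L/k^2)$ |
| $L/k\to\lambda\in(1/3,1)$ | $\Theta((\ln k)/k)$ |
| $L=k-s$ with $1\ll s\ll k$ | $(2/(3e)+o(1))(\ln s)/s$ |
| $L=k-O(1)$ | $\Theta(1)$ |

The threshold has a simple origin. Among $q+1$ listeners some symbol is repeated, so they need never output a symbol that only one pirate holds. Above load $1/(q+1)$ many channels have fewer listeners, and such symbols get through. Each of them can be worth a logarithmic amount of information.

Our codes concentrate on a few secretly chosen users and disguise them among decoys. Sparse biases are familiar from fingerprinting and group testing [12], and isolation by random sampling goes back at least to [14].

The converse is harder. The pirates must protect whichever members are being singled out, although they never see a member's symbols on all channels. We bound the information leaked about one pirate by quantities that can be measured on a single channel. The pirates estimate these quantities and equalise the leakage.

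Several ingredients have precedents. Tardos [13] suppresses rare symbols and compares a coalition with the same coalition minus one member. Hiding a user among others with the same output appears in the analysis of shuffling [5], and tracking the leakage of each individual appears in [6]. We also use label-efficient exponential weights [4] and an alternating estimator in the style of Good and Toulmin [8].

Section 2 describes the model. Sections 3 and 4 contain the lower and upper bounds, which are combined in Section 5. Section 6 discusses what remains open.

### 1.3 Notation

There are $m$ users and $n$ segments. The alphabet is $\mathcal X=\{0,\dots,q-1\}$ and the coalition is $\mathcal K$. The number of tuners $t$ is called $\tilde L$ in [11]. We assume $1\le t\le L\le kt$ and define

$$\ell=\lceil L/t\rceil,\qquad s=k-\ell,\qquad \delta=\Big(\frac\ell k-\frac1{q+1}\Big)_+,\qquad F=\frac{L\,[1+\delta\ln(s+2)]}{k(s+1)},$$

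where $(a)_+=\max(a,0)$. Note that $t\ell/2\le L\le t\ell$. Rates are in nats per segment. Implied constants depend only on $q$ unless stated otherwise.

We write $D$ for relative entropy, and

$$\Delta(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\le 2.$$

Both are jointly convex. Since $\Delta(P,Q)$ lies between $\sum(\sqrt P-\sqrt Q)^2$ and twice that sum,

$$\Delta(P,R)\le4\Delta(P,Q)+4\Delta(Q,R).\tag{1}$$

Hoeffding's variance formula [9] implies that a uniformly random injection $\sigma$ into a set of size $N\ge2$ satisfies, for any real array $g$,

$$\operatorname{Var}\sum_a g(a,\sigma(a))\le\frac1{N-1}\sum_{a,b}g(a,b)^2.\tag{2}$$

## 2 Channel model

### 2.1 Channel law

The tracer draws a secret key. The coalition has at most $k$ members and knows the scheme but not the key. Each segment has three steps.

1. The tracer assigns a symbol to every user on every channel. In a *static* scheme the symbols depend only on the key. In a *dynamic* scheme they may also depend on earlier pirate outputs.
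2. The coalition chooses a nonempty set of *listeners* for each channel, with every pirate in at most $t$ sets. It may use private randomness and everything it saw in earlier segments.
3. The coalition sees the listeners' symbols. On each channel it outputs a symbol that one of the listeners received there.

This is the tuning constraint of [11], with the Restricted Digit Model. Unlike [11], we do not require the code to be bias-based, or the attack to be memoryless, symmetric or free of communication between channels.

### 2.2 Capacity

After $n$ segments the tracer uses the key and the outputs to accuse one user or nobody. The tracer *succeeds* if a pirate is accused.

A rate $R$ is $\varepsilon$-achievable if, for all large $n$, some scheme with $m\ge e^{nR}$ users succeeds with probability at least $1-\varepsilon$ against every coalition and attack. The supremum of such rates is $C_\varepsilon$ for static schemes and $C^{\rm dyn}_\varepsilon$ for dynamic schemes. This is the $\varepsilon$-capacity of [1]. Clearly $C_\varepsilon\le C_\varepsilon^{\rm dyn}$. The limit $n\to\infty$ is always taken first.

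## 3 Lower bounds

### 3.1 Decoy codes

A decoy code has parameters $\theta,\tau,w$. All the random choices below are independent.

A *random word* has independent coordinates, each equal to $0$ with probability $w$ and otherwise uniform on $\{1,\dots,q-1\}$. The tracer draws a random word for each of $k^3$ *labels*.

Each user is *active* with probability $\theta$. Inactive users get the all-$1$ word. An active user gets a uniformly random label, and is a *target* with probability $\tau$ and a *decoy* otherwise. A decoy gets the word of its label. A target gets a fresh random word.

For every segment and channel, a secret uniform permutation of $\mathcal X$ is applied before transmission. The decoder undoes it, and we refer to symbols by their unpermuted values.

For each set $T$ of labels, the decoder forms a set $\Lambda_T$ of coordinates, using only the output and the words of the labels. We specify $\Lambda_T$ below. A target *qualifies* if, for some $T$, the number $h$ of its zeros in $\Lambda_T$ satisfies

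$$\mathbb P[\operatorname{Bin}(|\Lambda_T|,w)\ge h]\le 1/(nm).$$

The decoder accuses a qualifying user if there is one.

**Lemma 1.** *The probability that an innocent user qualifies tends to $0$ as $n\to\infty$. Suppose further that at most $r'$ pirates are targets, with $er'w<1$, and that for some $T$:*

- *every coordinate in $\Lambda_T$ is a zero of some target pirate;*
- *some target pirate has at least $h_0$ zeros in $\Lambda_T$.*

*If $\ln(nm)\le h_0\ln(1/(er'w))$, then a pirate qualifies.*

*Proof.* The word of an innocent target is independent of $\Lambda_T$. A union bound over users and label sets gives probability at most $2^{k^3}/n$.

For the second claim, take the target pirate with the largest number $h\ge h_0$ of zeros in $\Lambda_T$. Then $|\Lambda_T|\le r'h$, so the binomial tail is at most $\binom{|\Lambda_T|}{h}w^h\le(er'w)^h$. ∎

It thus suffices to show that *somebody* qualifies. For this purpose we may assume $|\mathcal K|=k$, since adding members who never listen does not change the output.

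With probability at least $1-1/k$ the active pirates have distinct labels. Condition on the set of active pirates and on such labels. Their words are then independent random words, whichever of them are targets. Consequently:

> (∗) The set of target pirates is independent of the pirates' words, their tuning and their outputs.

We always take $T$ to be the set of labels of the decoy pirates.

### 3.2 Achievable rates

**Lemma 2.** *There is $a(q,\varepsilon)>0$ such that $C_\varepsilon\ge a(q,\varepsilon)F$.*

*Proof.* For $c\ge4$, Tardos's binary code of length $100c^2\lceil\ln(m/\varepsilon')\rceil$ traces a member of any coalition of size at most $c$, with error $O(\varepsilon')$ [13]. Spread it over the $nL$ positions and take $\varepsilon'=1/n$. This gives $C_\varepsilon\ge L/(1600k^2)$.

Let $r_*=r_*(q,\varepsilon)$ be large. The bound just obtained suffices if $k<r_*$, or if $6(s+1)>k$ and $\delta\ln k\le1$. Two cases remain, both with $k\ge r_*$.

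- (a) If $6(s+1)\le k$, put $r=\max(6(s+1),r_*)$ and $\kappa=1/4$.
- (b) If $6(s+1)>k$ and $\delta\ln k>1$, put $r=k$ and $\kappa=\delta/2$.

Use a decoy code with $\theta=r/k$, $\tau=r^{-1/2}$ and $w=1/r$. Its words have one coordinate for each of the $nL$ positions. Let $\Lambda_T$ consist of the positions where the output is $0$ and no label in $T$ has a $0$.

The number $k'$ of active pirates lies in $[r/2,2r]$ except with probability $O(1/r)$, and we assume that it does. In case (b), $k'=k$.

Call a channel *weak* in a segment if it has at most $q$ listeners, all of them active. Let $g$ be the number of weak channels, and $L'$ the number of channels with only active listeners. Counting tuners gives

$$L'\ge L-t(k-k')\ge t(k'-s-1),\qquad g+(q+1)(L'-g)\le tk'.$$

Hence

$$g\ge t\big(k'-(1+1/q)(s+1)\big)\ge\kappa tr.$$

In case (b) the last step holds because the middle expression equals $t(1+1/q)(\delta k-1)$ and $\delta k\ge2$.

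Fix the past, the tuning and a weak channel. For a listener $j$, let $E_j$ be the event that $j$ is the only pirate with a $0$ at this position and that the listeners' symbols are distinct. These events are disjoint. They have a common probability

$$p\ge w(1-w)^{2r}\frac{(q-1)!}{(q-1)^{q-1}}\ge \frac{c_q}{r},\qquad c_q=\frac{e^{-q}}{16}.$$

Given $E_j$, the secret permutation makes the listeners see a uniformly random tuple of distinct symbols. So the conditional law of the coalition's whole view is the same for all $j$. Exactly one listener's symbol is output, and therefore

$$\sum_j\mathbb P[E_j\text{ and the output is }0]=p.$$

Let $N_j$ count the positions where the output is $0$ and $j$ is the only pirate holding $0$. In each segment, $\sum_jN_j$ grows by at least $c_q\kappa t$ in conditional expectation. Each $N_j$ grows by at most $t/r$ in conditional expectation, because $j$ must be listening. By Azuma's inequality, with probability tending to $1$ uniformly over attacks,

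$$\sum_jN_j\ge(c_q\kappa t-o(1))n,\qquad \max_jN_j\le(t/r+o(1))n.$$

Put $h_0=c_q\kappa tn/(4r)$. The active pirates with $N_j<h_0$ contribute at most $c_q\kappa tn/2$ to the sum. So at least $c_q\kappa r/3$ active pirates have $N_j\ge h_0$.

By (∗), one of these is a target, except with probability $\exp(-c_q\kappa\sqrt r/3)$. There are at most $4\sqrt r$ target pirates, except with probability $O(r^{-1/2})$. Since $\kappa\ge1/(2\ln r)$, all the exceptional probabilities add up to less than $\varepsilon/2$ when $r_*$ and $n$ are large.

Every output $0$ is held by a pirate, so each position in $\Lambda_T$ is a zero of a target pirate. For a target $j$, all positions counted by $N_j$ lie in $\Lambda_T$. Lemma 1 now applies with $er'w\le r^{-1/4}$, and gives

$$C_\varepsilon\ge\frac{c_q\kappa t\ln r}{16r}.$$

In case (a) this is $\Omega_{q,\varepsilon}(t\ln(s+2)/(s+1))$. In case (b) it is $\Omega(t\delta(\ln k)/k)$. Since $L/k\le t$, each is at least a constant times $F$. ∎

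Repeating the same symbol on all channels gives the sharp constant at high load.

**Lemma 3.** *Let $q=2$ and $t=1$, and fix $\varepsilon$. If $s\to\infty$ and $s/k\to0$, then $C_\varepsilon\ge(2/(3e)-o(1))(\ln s)/s$.*

*Proof.* Take $\theta=1$, $\tau=(\ln s)/k$ and $w=2/(3s)$. A word now has one coordinate per segment, which is sent on all channels. The channels still have independent secret permutations.

Let $\Lambda_T$ consist of the segments in which the output contains more zeros than there are labels in $T$ with a zero. Each pirate serves at most one channel, so in such a segment some target pirate holds a zero.

Call a segment *complete* if the number of output zeros equals the number of pirates holding a zero. Let $N_j$ count the complete segments in which $j$ holds a zero. If $j$ is a target, these segments lie in $\Lambda_T$.

Fix the past and the tuning. The number $g$ of channels with at most two listeners satisfies $g+3(L-g)\le k$, so $g\ge k-3s/2$. On each of these channels, designate as *speaker* one listener whose symbol is output.

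Given the coalition's view, the law of the unpermuted symbols is invariant under exchanging the two listeners of any two-listener channel. Indeed, if they disagree, the secret permutation makes both orders equally likely, independently of everything else. Relabelling such pairs according to who is the speaker therefore preserves the law. So the symbols of the $g$ speakers and the $k-g$ other pirates are still independent, each being $0$ with probability $w$.

The segment is complete if only speakers hold zeros. Hence the conditional expected increment of $\sum_jN_j$ is at least

$$gw(1-w)^{k-g}\ge(1-o(1))\,kw/e.$$

That of each $N_j$ is at most $w$.

Fix $\gamma\in(0,1)$. The counting argument of Lemma 2 shows that, with high probability, at least $\gamma k/3$ pirates have $N_j\ge h_0=(1-\gamma)nw/e$. By (∗), one of them is a target except with probability $s^{-\gamma/3}$. With probability $1-o(1)$ there are at most $2\ln s$ target pirates. Lemma 1 gives the rate $(1-\gamma-o(1))(w/e)\ln s$. Let $\gamma\to0$. ∎

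## 4 Upper bounds

Sections 4.1–4.3 concern a single segment, with one tuner per pirate. The symbols form an arbitrary fixed array $x=(x_j^l)$, and $x_j$ denotes the row of pirate $j$. All randomness belongs to the coalition. The aim is to approximate the output law by a law that does not depend on $x_j$.

### 4.1 Hiding one pirate

Consider $N\ge3$ pirates, one of whom is $j$, and $N-d$ seats, where $d\ge1$. Seat $a$ reports a function $\phi_a$ of its occupant. Let $z_a$ be the number of pirates $j'\ne j$ with $\phi_a(j')=\phi_a(j)$. We call them the *twins* of $j$ at $a$.

Pirate $j$ takes seat $a$ with probability $\pi_a$, and no seat with the remaining probability. The other seats are filled uniformly at random with distinct pirates other than $j$. Let $Q$ be the law of the reports, and $Q_0$ their law when all $\pi_a$ are zero.

**Lemma 4.** *If $\pi_a\le A/N$ for all $a$, then*

$$\Delta(Q,Q_0)\le3\Big(A+\frac Nd\Big)\sum_a\frac{\pi_a}{1+z_a}.$$

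*Proof.* Write $\mathbb E_a$ for expectation when $j$ has seat $a$, and $\mathbb E_0$ for expectation when $j$ has no seat. In the first situation, let $\nu_a$ count the unseated twins at $a$. It is hypergeometric with mean $dz_a/(N-1)$, and its variance is at most its mean. In the second situation, let $I_a$ indicate that a twin at $a$ occupies $a$. Its mean is $z_a/(N-1)$.

Replacing $j$ in seat $a$ by an unseated twin preserves all reports. This replacement is a bijection from seatings with $j$ at $a$ and a marked unseated twin to seatings without $j$ that have $I_a=1$. So if $z_a\ge1$, every function $\psi$ of the reports satisfies

$$\frac{\mathbb E_a[\nu_a\psi]}{\mathbb E_a\nu_a}=\frac{\mathbb E_0[I_a\psi]}{\mathbb E_0I_a}.$$

For $z_a\ge1$ put $R_a=1-\nu_a/\mathbb E_a\nu_a$ and $R_a'=I_a/\mathbb E_0I_a-1$. For $z_a=0$ put $R_a=1$ and $R_a'=-1$. With $R'=\sum_a\pi_aR_a'$ we get

$$\sum_y(Q-Q_0)(y)\,\psi(y)=\sum_a\pi_a\mathbb E_a[R_a\psi]+\mathbb E_0[R'\psi].$$

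Choose $\psi=(Q-Q_0)/(Q+Q_0)$. The left side is then $\Delta(Q,Q_0)$, and $\sum_a\pi_a\mathbb E_a\psi^2+\mathbb E_0\psi^2\le\Delta(Q,Q_0)$. By Cauchy–Schwarz,

$$\Delta(Q,Q_0)\le\sum_a\pi_a\mathbb E_aR_a^2+(\mathbb E_0R')^2+\operatorname{Var}_0R'.$$

Here $\mathbb E_aR_a^2\le2N/(d(1+z_a))$ and $(\mathbb E_0R')^2\le\sum_{z_a=0}\pi_a$. Finally, (2) gives

$$\operatorname{Var}_0R'\le\frac{(N-1)^2}{N-2}\sum_{z_a\ge1}\frac{\pi_a^2}{z_a}\le3A\sum_a\frac{\pi_a}{1+z_a}.$$

Adding the three bounds proves the lemma. ∎

### 4.2 Voting channels and single channels

A *crew* is a set of $N$ pirates in charge of $v$ *voting* channels and $u$ *single* channels, where $u+v\ge1$ and $(q+1)v+u\le N$.

A voting channel has $q+1$ seats and outputs the most frequent symbol, with ties going to the smallest. A single channel has one seat and outputs its occupant's symbol. We add idle seats to bring the total to $N$.

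Fix a member $j$. In the *$\pi$-seating*, $j$ takes a uniformly random single seat with probability $\pi$, and otherwise a uniformly random non-single seat. The others fill the remaining seats uniformly. The choice $\pi=u/N$ is the uniform seating of the whole crew.

Let $z_l$ be the number of other members who share $j$'s symbol on channel $l$. Define

$$S_0=\frac\pi u\sum_{l\text{ single}}\mathbf 1\{z_l=0\},\qquad S_1=\frac\pi u\sum_{l\text{ single}}\frac1{1+z_l},$$

with $S_0=S_1=0$ if $u=0$.

**Lemma 5.** *Let $0<\xi\le1/16$ and $A\ge1$. Suppose that $u-1\le\xi(N-1)$ and $\pi N\le Au$. Let $Q$ be the output law of the $\pi$-seating. There is a law $M$, not depending on $x_j$, such that $Q\le qNM$ and*

$$D(Q\|M)\le(S_0+4\sqrt\xi\,S_1)\ln(qN)+O_{q,A}\Big(S_1+\frac v{N^2}+\frac{\mathbf 1\{u>0\}}N\Big).$$

*Proof.* Constants in this proof may depend on $A$. Let $\bar Q$ be the average of $Q$ over a uniformly random row $x_j$. Let $G$ be the same average for $\pi=0$.

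Pirate $j$ reads at most one symbol, so $Q\le q\bar Q$. Taking $M=\bar Q$ settles the case of bounded $N$. We now assume that $N$ is large.

*Step 1: $Q$ is close to $G$.* We show that

$$\Delta(Q,G)=O(S_1+v/N^2).\tag{3}$$

Call the first $q$ seats of a voting channel its *front seats*. The vote is symmetric, so we may assume that $j$ takes the last seat whenever it is on a voting channel. The assignment $\Phi$ of the front seats is then a uniform injection into the other pirates, independent of $j$'s seat. Let $P$ be the set of remaining pirates, including $j$. Its size is $N'=N-qv\ge N/(q+1)$.

A voting channel is *settled* if its front seats all hold the same symbol. Its last seat then has no effect. Let $d$ be the number of idle seats plus the number of settled channels.

If $(q+1)v\le N/2$, then $d\ge N/4$. Otherwise, fill the front seats one channel at a time. At each stage at least $N/(q+1)$ pirates are available, and at least a fraction $1/q$ of them share a symbol on that channel. So the channel is settled with conditional probability at least $(2q)^{-q}$. By a Chernoff bound, in either case $d=\Omega(N)$ except with probability $O(v/N^2)$.

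Given such a $\Phi$, apply Lemma 4 to $P$. Its seats are the single seats and the last seats of unsettled channels, and each reports its channel's output. All seat probabilities are $O(1/N)$. Let $z'_l$ be the number of twins in $P$ for channel $l$. We bound the average of $1/(1+z_l')$ over $\Phi$.

For a single channel, let $C$ be the set of $1+z_l$ members holding $j$'s symbol. A uniformly random $N'$-subset $P$ of the crew satisfies $\mathbb E[\mathbf 1\{j\in P\}/|C\cap P|]\le1/|C|$, by symmetry within $C$. Conditioning on $j\in P$ gives

$$\mathbb E\frac1{1+z'_l}\le\frac{q+1}{1+z_l}.$$

For a voting channel, consider the symbol that wins when $j$ has the last seat. It occurs at least twice, so it occurs in a front seat. Every pirate in $P\setminus\{j\}$ who holds it is a twin, since such a pirate would produce the same winner. Thus

$$\frac1{1+z_l'}\le\sum_{a\text{ front seat of }l}\frac1{\#\{j'\in (P\setminus\{j\})\cup\{\Phi(a)\}:x_{j'}^l=x_{\Phi(a)}^l\}}.$$

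Given the other front seats, $\Phi(a)$ is uniform in the $N'$-set $(P\setminus\{j\})\cup\{\Phi(a)\}$. This set splits into at most $q$ symbol classes, so each term has mean at most $q/N'$. The sum therefore has mean $O(1/N)$.

Let $Q^*$ be the average over $\Phi$ of the output law in which $j$ has none of the seats above. For exceptional $\Phi$, use any fixed law instead. Convexity gives $\Delta(Q,Q^*)=O(S_1+v/N^2)$.

The law $Q^*$ depends on neither $x_j$ nor $\pi$. Taking $\pi=0$ and averaging over $x_j$ therefore gives $\Delta(G,Q^*)=O(v/N^2)$. Now (1) yields (3).

If $u=0$, then $Q\le qG$, and so $D(Q\|G)\le\sum(Q-G)^2/G\le(q+1)\Delta(Q,G)$. This proves the lemma with $M=G$. From here on, $u>0$.

*Step 2: most of $Q$ is dominated by $G$.* Say that $j$ is *exposed* if it sits on a single channel $l$, and either $z_l=0$ or more than half of the $z_l$ twins have single seats. Split $Q=Q_{\rm ex}+Q_{\rm hid}$ according to this event.

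Given that $j$ sits at $l$, any $h$ specified other pirates all have single seats with probability at most $\xi^h$. So $j$ is exposed with probability at most

$$(2\sqrt\xi)^{z_l}\le\mathbf 1\{z_l=0\}+\frac{4\sqrt\xi}{1+z_l}.$$

Hence the total mass of $Q_{\rm ex}$ is at most $S_0+4\sqrt\xi S_1$.

If $j$ sits at $l$ and is not exposed, it can be exchanged with any of at least $z_l/2$ twins in non-single seats. Given $l$, the new seating determines the old one and the twin. If we also replace $x_j$ by a random row, the output is unchanged with probability at least $1/q$.

There are $(N-1)!$ seatings with $j$ at $l$, and $(N-u)(N-1)!$ seatings in the experiment defining $G$. Let $I_l$ indicate that channel $l$ is occupied by a twin, defined using the original row $x_j$. Then the output $Y$ satisfies

$$\mathbb P[\text{not exposed},\,Y=y\mid j\text{ at }l]\le\frac{2qN}{z_l}\,\mathbb P_G[I_l=1,\,Y=y].$$

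The part of $Q$ in which $j$ has a non-single seat is at most $qG$. Altogether,

$$Q_{\rm hid}\le G\bar W,\qquad \bar W=\mathbb E_G[W\mid Y],\qquad W=q+\frac{2q\pi N}{u}\sum_{l\text{ single},\,z_l\ge1}\frac{I_l}{z_l}.$$

Since $\mathbb E_GI_l=z_l/(N-1)$, we have $\mathbb E_GW\le5q$. By (2), $\operatorname{Var}_GW=O(S_1)$.

*Step 3: relative entropy.* Put $M=(1-1/N)G+\bar Q/N$, so that $Q\le qNM$. We bound the sum

$$D(Q\|M)=\sum_y\big[Q\ln(Q/M)-Q+M\big](y).$$

Where $Q\le2G$ we have $Q\le4M$. The summand is then at most $(Q-M)^2/M\le5(Q-M)^2/(Q+M)$. By convexity, these points contribute at most $5\Delta(Q,G)+10/N$.

Where $Q>2G$ we have $Q\le6(Q-G)^2/(Q+G)$, so these points have $Q$-mass at most $6\Delta(Q,G)$. On them $M-Q\le\bar Q/N$, and the log-sum inequality gives

$$Q\ln(Q/M)\le Q_{\rm ex}\ln(qN)+Q_{\rm hid}\ln(2\bar W).$$

If $\bar W\le10q$, the last term is at most $Q\ln(20q)$. Otherwise it is at most $G\bar W^2\le4G(\bar W-\mathbb E_GW)^2$. Its sum over these points is thus $O(\Delta(Q,G)+\operatorname{Var}_GW)$. Together with (3) and Step 2, this proves the lemma. ∎

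### 4.3 Protecting a weighted coalition

Now let $k$ pirates cover $\ell$ channels. They can place any set $J$ of $s+1$ members on one channel and still cover the others.

Accordingly, call a function of $x$ *observable* if it is a sum, over channels $l$ and sets $J$ of size $s+1$, of functions of $(x_j^l)_{j\in J}$.

**Lemma 6.** *There are numbers $\beta$ and $\Gamma$, depending only on $q,k,\ell$, with the following property. For every probability vector $\rho$ on $\mathcal K$ there are a one-tuner attack with output law $Q_x$, laws $M_{j,x}$ not depending on $x_j$, and observable functions $f_j$ with summands bounded by $\Gamma$ in absolute value, such that for all $x$ and $j$,*

$$Q_x\le\Gamma M_{j,x},\qquad D(Q_x\|M_{j,x})\le f_j(x),\qquad\sum_j\rho_jf_j(x)\le\beta.$$

*One can take*

$$\beta=O\Big(\frac{\ell\,[1+\delta\ln(s+2)]}{k(s+1)}\Big).$$

*If $q=2$, $s\to\infty$ and $s/k\to0$, one can take $\beta=(2/(3e)+o(1))(\ln s)/s$.*

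*Proof.* For any fixed seating, replacing $x_j$ by a random row gives a law $M_{j,x}$ with $Q_x\le qM_{j,x}$. So $\beta=\ln q$ is always possible. This suffices for bounded $s$, because $\ell/k\ge1/(s+1)$. Assume now that $s$, and hence $k$, is large.

In the attacks below, each crew is seated uniformly. To treat pirate $j$, we condition on all choices outside the seating of $j$'s crew and apply Lemma 5. We then average the resulting laws $M$, using convexity. This is legitimate because none of the choices depends on $x$.

*Case 1: $\delta=0$.* Use one crew of $k$ pirates with $\ell$ voting channels. Lemma 5 allows a constant $f_j=O(\ell/k^2)$.

When $\delta>0$, we use $v_*=\lfloor s/q\rfloor$ voting channels and $u_*=\ell-v_*$ single channels in total. Let $b=(q+1)v_*$ be the number of voting seats. Since $u_*=\lceil((q+1)\ell-k)/q\rceil$, we have

$$1\le u_*\le(q+1)\delta k,\qquad k-q<b+u_*\le k.$$

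*Case 2: $\delta>0$ and $u_*\le k/40$.* The $(q+1)\lfloor k/(2q+2)\rfloor$ pirates of largest weight form a crew with only voting seats. Each of them has divergence $O(1/k)$.

The others form a second crew, which takes all remaining channels. Its size lies between $k/2$ and $k/2+q+1$. This is at most $s+1$, because $s\ge2b/3\ge\frac23(39k/40-q)$. Its members have $\rho_j\le3/k$ and $\pi=O(\delta)$. For them, Lemma 5 allows the observable bound

$$f_j=O(1/k)+O(\delta\ln k)\,\frac1{u_*}\sum_{l\text{ single}}\frac1{1+z_l(j)}.$$

On each channel, the sum of $1/(1+z_l(j))$ over the crew is at most $q$. Hence $\beta=O((1+\delta\ln k)/k)$. This is the required bound, as both $\ell$ and $s$ are of order $k$.

*Case 3: $\delta>0$ and $u_*>k/40$.* Here $\delta$ and $\ell/k$ are bounded below, so we need $\beta=O((\ln s)/s)$. Fix $0<\xi\le1/16$. Constants, and the meaning of "large $s$", may now depend on $\xi$. Put

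$$p_j=\min\{1,\ (1-5\xi)b\rho_j+\xi b/k\}.$$

Let $H=\{j:p_j=1\}$, and call the other pirates *light*. Form a set $B$ by including each light $j$ independently with probability $p_j$.

We have $\sum_jp_j\le(1-4\xi)b$. By Chebyshev's inequality, $|H|+|B|\le(1-3\xi)b$ except with probability $O(1/s)$. In the exceptional event use any fixed seating, which adds $O(1/s)$ to each divergence. Otherwise divide the coalition by a fixed rule as follows.

- The first crew contains $H$, avoids $B$, and has only voting seats. Its size $N_1$ is a multiple of $q+1$ between $|H|+\xi b$ and $|H|+2\xi b$.
- The second crew contains $B$. It has $b-N_1\ge|B|+\xi b$ voting seats, $u=\lfloor\xi^2b\rfloor\le u_*$ single seats, and no idle seats.
- Of the remaining pirates, $u_*-u$ are *outsiders*, each serving one single channel. The rest do not listen.

The actual channels are allotted to these roles uniformly at random.

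A member of the first crew has divergence $O(1/s)$. A member of the second has $\pi\le\xi$. For an outsider $j$, add $j$ and its channel to the second crew. Given the set of $u+1$ single channels, $j$'s channel is uniform among them. So this is a $\pi$-seating with $\pi=1$, and Lemma 5 applies with $A=2/\xi^2$.

For a light $j$, let $Z_l$ count the members of $B\setminus\{j\}$ who share $j$'s symbol on channel $l$. Define

$$e_j=\frac{1-p_j}\ell\sum_l\mathbb P[Z_l=0],\qquad h_j=\frac1\ell\sum_l\mathbb E\frac1{1+Z_l}.$$

For members of the second crew and for outsiders, $z_l\ge Z_l$ and $\pi\le\mathbf 1\{j\notin B\}+\xi$. Thus $\mathbb ES_0\le e_j+\xi h_j$ and $\mathbb ES_1\le h_j$. Also $e_j\le h_j$ and $\ln(qN)\le\ln s+O(1)$. It follows that

$$D(Q_x\|M_{j,x})\le(e_j+5\sqrt\xi\,h_j)\ln s+O(h_j+1/s).\tag{4}$$

For $j\in H$, this holds with $e_j=h_j=0$.

We next take weighted sums. On each channel, the symbols divide the light pirates into at most $q$ classes $C$. Writing $p(C)=\sum_{j\in C}p_j$, we have

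$$\sum_{j\in C}p_j\,\mathbb E\frac1{1+|B\cap C\setminus\{j\}|}=\mathbb P[B\cap C\ne\emptyset]\le1,$$

$$\sum_{j\in C}p_j\,\mathbb P[B\cap C=\emptyset]\le p(C)e^{-p(C)}\le\frac1e.$$

There are at least $k-b>k/40$ light pirates, so some class has $p(C)\ge\xi b/(40q)$. For that class the second expression is $o(1)$ as $s\to\infty$. Since $\rho_j\le p_j/((1-5\xi)b)$ for light $j$,

$$\sum_j\rho_jh_j\le\frac q{(1-5\xi)b},\qquad\sum_j\rho_je_j\le\frac{q-1+o(1)}{e(1-5\xi)b}.\tag{5}$$

It remains to make (4) observable. This takes an argument, because $B$ may be too large to place on one channel.

Let $g_l(\theta)=\mathbb E(1-\theta)^{Z_l}=\prod_{j'}(1-\theta p_{j'})$, with the product over the light $j'\ne j$ who share $j$'s symbol on $l$. Then

$$\mathbb P[Z_l=0]=g_l(1),\qquad\mathbb E\frac1{1+Z_l}=\int_0^1g_l(\theta)\,d\theta.$$

Form $B'$ by including each light $j'\ne j$ independently with probability $\theta p_{j'}/2$. If $Z_l'$ counts the members of $B'$ who share $j$'s symbol on $l$, then $g_l(\theta)=\mathbb E(-1)^{Z_l'}$.

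Now $\mathbb E|B'|\le b/2\le3s/4$. Restricting this expectation to $|B'|\le s$ therefore changes it by at most $e^{-\Omega(s)}$. The restricted expectation is observable, with summands bounded by $1$.

Define $f_j$ by making this substitution in the right side of (4) and enlarging the $O(1/s)$ term. By (5), we may take

$$\beta=\Big(\frac{q-1}e+5q\sqrt\xi+o(1)\Big)\frac{\ln s}{(1-5\xi)b}.$$

The choice $\xi=1/16$ gives $\beta=O((\ln s)/s)$. If $q=2$ and $s/k\to0$, we are in Case 3 with $b=3\lfloor s/2\rfloor$. Letting $\xi\to0$ slowly gives the constant $2/(3e)$. ∎

### 4.4 Sharing the risk over time

**Lemma 7.** *Let $\beta$ be as in Lemma 6, and let $R>t\beta$. For any sequence of dynamic schemes with $m\ge e^{nR}$ users, there are coalitions and attacks against which the success probability tends to $0$.*

*Proof.* Let pirates $1,\dots,k$ be uniformly random distinct users. They add imaginary channels, on which everybody has symbol $0$, until there are $t\ell$ channels. They split these into $t$ blocks of $\ell$ and use one tuner each per block. Constants in this proof may depend on anything except $n$ and the scheme.

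*The attack.* Put $\eta=n^{-1/2}$ and $\gamma=n^{-1/4}$. In segment $i$ the pirates use the weights

$$\rho_{i,j}\propto\exp\Big(\gamma\sum_{i'<i}\hat f_{i',j}\Big),$$

where the estimates $\hat f$ are defined below. Let $f_{i,j}$ be the sum over the blocks of the function $f_j$ that Lemma 6 provides for $\rho_i$. Then $\sum_j\rho_{i,j}f_{i,j}\le t\beta$.

With probability $1-\eta$ the segment is *ordinary*. The pirates run the attack of Lemma 6 independently on each block and set $\hat f_{i,j}=0$.

With probability $\eta$ the segment is a *probe*. In each block they choose a uniform pair $(l,J)$ with $|J|=s+1$. They place $J$ on channel $l$ and the other pirates on the other channels, and output the symbol of the first listener on each channel. They let $\hat f_{i,j}$ be the sum of the observed summands of $f_j$, multiplied by the number of possible pairs $(l,J)$.

The key, the pirates' identities and the past determine the symbols of segment $i$. Conditionally on them, $\hat f_{i,j}$ is bounded and has mean $\eta f_{i,j}$.

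*The leakage is balanced.* Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to the sum of the unnormalised weights. This gives

$$\max_j\sum_i\hat f_{i,j}\le\sum_{i,j}\rho_{i,j}\hat f_{i,j}+\frac{\ln k}\gamma+O(\gamma\cdot\#\text{probes}).$$

With probability tending to $1$, the last two terms are $O(n^{1/4})$. Each of the sums $\sum_i\hat f_{i,j}$ and $\sum_{i,j}\rho_{i,j}\hat f_{i,j}$ differs from the sum of its conditional means by a martingale of variance $O(\eta n)$. Dividing by $\eta$, we find that with probability tending to $1$,

$$\sum_if_{i,j}\le nt\beta+o(n)\quad\text{for every }j.\tag{6}$$

*Removing one pirate.* The *record* of a segment consists of its type, its outputs and the vector $\hat f_i$. For each $j$, define a reference process of records as follows.

The type has the same law as before, and the symbols and weights are computed from the key and earlier records. In an ordinary segment, the outputs of the blocks are drawn independently from the laws $M_{j,x}$. In a probe, the real procedure is run with $j$'s symbols replaced by uniformly random ones.

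This process uses the key and the identities of the other pirates, but not the identity of $j$. Under it, the decoder therefore accuses pirate $j$ with probability at most $1/(m-k+1)$.

Let $\Psi_j$ be the log-likelihood ratio of the real records to the reference records, given the key and the identities. The likelihood ratio is at most $\Gamma^t$ in an ordinary segment and at most $q^t$ in a probe. The negative part of a log-likelihood ratio has second moment at most $1$, since $\ln^2z\le z$ for $z\ge1$. So the increments of $\Psi_j$ have bounded conditional variance.

Their conditional means are at most $f_{i,j}+\eta t\ln q$. Fix $R'$ with $t\beta<R'<R$. Chebyshev's inequality and (6) give $\mathbb P[\Psi_j>nR']\to0$. A change of measure now yields

$$\mathbb P[\text{pirate }j\text{ is accused}]\le o(1)+\frac{e^{nR'}}{m-k+1}\longrightarrow0.$$

Summing over $j$ shows that the success probability, averaged over coalitions, tends to $0$. ∎

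## 5 Capacity theorems

The preceding bounds match, which gives our main results for the model of Section 2.

**Theorem 1.** *For every $q\ge2$ and $\varepsilon\in(0,1)$ there are constants $a(q,\varepsilon)>0$ and $A(q)<\infty$ such that, whenever $1\le t\le L\le kt$,*

$$a(q,\varepsilon)\,F\le C_\varepsilon\le C_\varepsilon^{\rm dyn}\le A(q)\,F.$$

*Here $\ell=\lceil L/t\rceil$ and*

$$F=\frac{L}{k(k-\ell+1)}\left[1+\Big(\frac\ell k-\frac1{q+1}\Big)_+\ln(k-\ell+2)\right].$$

*Proof.* The lower bound is Lemma 2. Lemmas 6 and 7 give $C_\varepsilon^{\rm dyn}\le t\beta$, and $t\beta=O(F)$ because $t\ell\le2L$. ∎

**Theorem 2.** *Let $q=2$ and $t=1$, and fix $\varepsilon\in(0,1)$. If $s=k-L\to\infty$ and $s/k\to0$, then both $C_\varepsilon$ and $C_\varepsilon^{\rm dyn}$ equal*

$$\Big(\frac2{3e}+o(1)\Big)\frac{\ln s}s.$$

*Proof.* Combine Lemma 3 with Lemma 7 and the last statement of Lemma 6. ∎

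## 6 Discussion

Up to load $1/(q+1)$, a shortage of tuners helps the tracer by at most a constant factor, and a Tardos code has the optimal order. At a fixed error probability and a higher load, decoy codes improve on the rate $L/k^2$. The gain has order $\ln k$ at a fixed load strictly between the threshold and $1$, and order $k$ at full load. Feedback changes the fixed-error capacity by at most a constant factor.

For $q=2$, $t=1$ and $k\ge3L$, Theorem 1 bounds the capacity by an absolute constant times $L/k^2$. This bound also holds for vanishing error. Conjecture 2 of [11] therefore fails for every sufficiently large fixed $L$.

It fails even within the attack class of [11]. In Case 1 of Lemma 6 the functions $f_j$ are constant, so no weights or probes are needed. The pirates can spread evenly at random over the channels and let three random listeners vote on each. This does not contradict the payoff computed in [11]. That payoff measures information about the per-channel tallies, which depend on an assignment that the tracer does not see.

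Above the threshold, our lower bounds allow a fixed positive probability of accusing nobody. We have not determined the capacity there when $\varepsilon\to0$ before $k$ grows. Our attacks in that range use memory, and their estimates need $n$ large compared with $k$, so short codes may behave differently. Other open problems are the leading constant at a fixed load and the dependence on a growing alphabet.
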